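# The oracle complexity of min-max optimization with a Polyak–Łojasiewicz Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the cost of min-max optimization on Riemannian manifolds when the Hamiltonian, i.e., half the squared gradient norm, satisfies the Polyak–Łojasiewicz condition with constant $\delta$. Let $L_0$ bound the initial gradient, let $L_1,L_2$ be the Lipschitz constants of the gradient and the Hessian, and put $\kappa=L_1/\sqrt\delta$, $N=L_0L_2/\delta$. We prove that the deterministic complexity of reaching gradient norm $\varepsilon$ is $\Theta(N+\kappa\sqrt N+\kappa\log(L_0/\varepsilon))$ whenever $\kappa\ge\max\{C,\log N\}$, for an absolute constant $C$. The upper bound is independent of curvature. The lower bound holds even though every stationary point is a global saddle point. For every $\kappa\ge C$, we show that $\Omega(N^{1-C/\kappa})$ queries are needed even with derivatives of all orders. Hence, unlike in minimization, no dimension-free guarantee survives without a bound on $L_2$.

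## 1. Introduction

We study the problem
$$\min_{x\in\mathcal M_x}\max_{y\in\mathcal M_y}f(x,y),\tag{1.1}$$
where $f$ is a smooth function on a product $\mathcal M=\mathcal M_x\times\mathcal M_y$ of complete Riemannian manifolds. A solution is a global saddle point, i.e., a pair with $f(x^*,y)\le f(x^*,y^*)\le f(x,y^*)$ for all $x,y$.

Hamiltonian methods solve (1.1) by minimizing $\mathcal H(p)=\frac12\|\operatorname{grad}f(p)\|^2$, where $p=(x,y)$. In the Euclidean space, Abernethy, Lai, and Wibisono [1] proved their linear convergence when $\mathcal H$ satisfies the Polyak–Łojasiewicz (PL) condition. No convexity is required. Han, Mishra, Jawanpuria, Kumar, and Gao [7] introduced Riemannian Hamiltonian methods (RHM) and obtained the same rate on manifolds, with no curvature terms. In the notation of the abstract, both works use
$$O\big((N+\kappa^2)\log(L_0/\varepsilon)\big)\tag{1.2}$$
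Hessian-vector products.

The term $N$ involves third derivatives of $f$, and it can be arbitrarily large on a well-conditioned problem. For pure minimization under the same assumptions, it is an artifact of passing to $\mathcal H$, since gradient descent on $f$ avoids it (Remark 3.3). It is therefore natural to ask whether $N$ belongs to the min-max problem or only to the method.

### Contributions

We show that it belongs to the problem. Let $\mathcal C$ be the dimension-free deterministic oracle complexity under the assumptions of [1, 7], as specified in Section 2. For $\kappa\ge C$ and $\varepsilon\le L_0/C$, we prove
$$c\Big(N^{1-C/\kappa}+\kappa\sqrt N+\kappa\log\frac{L_0}\varepsilon\Big)\le\mathcal C\le C\Big(N+\kappa\sqrt N+\kappa\log\frac{L_0}\varepsilon\Big),\tag{1.3}$$
where $c,C$ are absolute constants. The two sides match when $\kappa\ge\log N$. The first term of the lower bound also holds for oracles that return all derivatives of $f$.

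The main contribution is the lower bound, for which two obstacles must be overcome.

First, the equation to be solved is a gradient system. A hard scalar equation $g(s)=0$ can be encoded by requiring $\partial_tf(0,s)=g(s)$. However, the algorithm can then query $(f(t,s)-f(0,s))/t$, which is a smoothed copy of $g$ at any scale it likes. We construct a chain of hidden coordinates whose smoothings reveal nothing extra at any scale.

Second, the resulting function is unbounded below along the minimizing variable $t$, so its stationary points are not global saddle points. We repair this with a map whose fixed point is hard to find, while keeping the PL condition on the whole space.

### Organization

Section 2 states the assumptions and discusses related works. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 concludes the paper. Two lemmas are proved in Appendix A.

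## 2. Preliminaries

### 2.1. Riemannian geometry and optimization

**Riemannian optimization ingredients.** We follow [2]. The Hessian is $L_2$-Lipschitz if its covariant derivative has norm at most $L_2$. In that case,
$$\big\|\Gamma^{-1}\operatorname{grad}f(\operatorname{Exp}_p\xi)-\operatorname{grad}f(p)-\operatorname{Hess}f(p)[\xi]\big\|\le\tfrac{L_2}2\|\xi\|^2,\tag{2.1}$$
where $\Gamma$ is parallel transport along the geodesic with initial velocity $\xi$. Also, $\operatorname{grad}\mathcal H=\operatorname{Hess}f[\operatorname{grad}f]$ [7].

**Assumption 1.** A stationary point of $f$ exists, and each one is a global saddle point.

**Assumption 2.** The Hessian of $f$ is $L_2$-Lipschitz and has norm at most $L_1$. The initial point satisfies $\|\operatorname{grad}f(p_0)\|\le L_0$.

**Assumption 3 (PL condition).** $\frac12\|\operatorname{grad}\mathcal H\|^2\ge\delta\mathcal H$ on $\mathcal M$.

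In [1, 7], $L_0$ bounds the gradient everywhere. We use it only at $p_0$, because under Assumption 3 a nonzero gradient norm grows without bound along its steepest ascent curve.

**Oracle model.** A query $(p,\xi)$ returns $f(p)$, $\operatorname{grad}f(p)$, and $\operatorname{Hess}f(p)[\xi]$. The algorithm knows $\mathcal M_x$, $\mathcal M_y$, $p_0$, and the constants. We define $\mathcal C$ as the least number of queries with which a deterministic algorithm can output a point of gradient norm at most $\varepsilon$ on every finite-dimensional problem satisfying Assumptions 1–3.

**Notations.** The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. We write $\nabla$ for Euclidean derivatives, $F_t$ for $\partial_tF$, and $a_-$ for the entrywise negative part of $a$. We fix a smooth nondecreasing function $\vartheta$ equal to $0$ on $(-\infty,1]$ and to $\pi/2$ on $[2,\infty)$, and set
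$$\theta=\sin^2\vartheta,\qquad \phi(z)=z^2\theta(z).$$
A nonnegative function $g$ with bounded Hessian satisfies $\|\nabla g\|^2\le Cg$. In particular, $(\phi')^2\le C\phi$.

### 2.2. Min-max optimization

**In Euclidean space.** Minimizing $\mathcal H$ is a nonlinear least-squares problem. Nesterov [14] analyzed a modified Gauss–Newton method for such problems, and accelerated inner solvers were studied in [6, 12]. Our algorithm is a Riemannian version of these Levenberg–Marquardt (LM) methods and is closest to that of Marumo, Okuno, and Takeda [12].

Yudin and Gasnikov [17] give lower bounds and matching algorithms for general nonlinear systems. Lower bounds are also known for PL minimization [13, 18] and for nonconvex-PL minimax problems [15]. These results do not require the residual to be the gradient of a function with a global saddle point. The exponential lower bound of [5] concerns constrained min-max problems without a PL condition. Within our class, the term $\kappa\log(L_0/\varepsilon)$ is known from bilinear games [9].

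We use the zero-chain and resisting-oracle technique in the form given by Carmon, Duchi, Hinder, and Sidford [4]. Inserting linear chains between nonlinear links follows [10, 20]. The fixed-point construction is modeled on Lin and Sternfeld [11] and on Hirsch, Papadimitriou, and Vavasis [8].

**On Riemannian manifolds.** Extragradient methods for geodesically convex-concave problems are analyzed in [19]. Curvature-independent or nearly curvature-independent rates appear in [3, 16] under monotonicity assumptions. We are not aware of an improvement on (1.2) on manifolds under Assumptions 1–3.

## 3. Riemannian Hamiltonian Levenberg–Marquardt method

Instead of taking a gradient step on $\mathcal H$, we approximately minimize a damped model of it in one tangent space.

**Algorithm 1 (RHM-LM).** For $k=0,1,\dots$:

1. Set $g_k=\operatorname{grad}f(p_k)$ and $\rho_k=L_2\|g_k\|+\delta$. Stop if $\|g_k\|\le\varepsilon$.
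2. Starting from $0$, take $\lceil(1+L_1^2/\rho_k)^{1/2}\rceil$ conjugate gradient steps on $\Phi_k(\xi)=\|g_k+\operatorname{Hess}f(p_k)[\xi]\|^2+\rho_k\|\xi\|^2$. Call the result $\xi_k$.
3. Update $p_{k+1}=\operatorname{Exp}_{p_k}\xi_k$.

### 3.1. Convergence analysis

The Hessian may be singular, so we use the PL condition in the following form.

**Lemma 3.1.** *Under Assumption 3, for every $p$ and $\alpha\in[0,1]$ there is a point $q$ with $d(p,q)\le\alpha\|\operatorname{grad}f(p)\|/\sqrt\delta$ and $\|\operatorname{grad}f(q)\|\le(1-\alpha)\|\operatorname{grad}f(p)\|$.*

*Proof.* Wherever $\|\operatorname{grad}f\|$ is positive, its gradient has norm at least $\sqrt\delta$. Follow its steepest descent curve at unit speed. By completeness, the curve continues until it reaches a stationary point of $f$. ∎

**Theorem 3.2 (Complexity of RHM-LM).** *Under Assumptions 2 and 3, and for $\varepsilon\le L_0/2$, Algorithm 1 stops after $O(N+\log(L_0/\varepsilon))$ iterations and $O(N+\kappa\sqrt N+\kappa\log(L_0/\varepsilon))$ queries.*

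*Proof.* Let $G=\|g_k\|$ and $\alpha=\delta/(4\rho_k)\le\frac14$. Take $q$ from Lemma 3.1 and write $q=\operatorname{Exp}_{p_k}\xi$ with $\|\xi\|\le\alpha G/\sqrt\delta$. By (2.1), $\|g_k+\operatorname{Hess}f(p_k)[\xi]\|\le(1-\frac78\alpha)G$. Hence
$$\min\Phi_k\le\big((1-\tfrac78\alpha)^2+\tfrac14\alpha\big)G^2\le(1-\alpha)G^2.$$
On a quadratic with condition number at most $K$, $j$ conjugate gradient steps multiply the optimality gap by at most $4e^{-4j/\sqrt K}$. Thus $\Phi_k(\xi_k)\le(1-\alpha/2)G^2$. Using (2.1), the inequality $z\le(G^2+z^2)/(2G)$, and $L_2G\le\rho_k$, we obtain
$$\|g_{k+1}\|\le\frac{G^2+\Phi_k(\xi_k)}{2G}\le\Big(1-\frac{\delta}{16\rho_k}\Big)G.$$

While $2^{-j-1}L_0<G\le2^{-j}L_0$, we have $\rho_k/\delta\asymp1+2^{-j}N$. This phase has $O(1+2^{-j}N)$ iterations, each using $O(1+\kappa/\sqrt{1+2^{-j}N})$ queries. Summing over $0\le j<\log_2(L_0/\varepsilon)$ completes the proof. ∎

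**Remark 3.3.** Suppose that $\mathcal M_y$ is a point. Assumption 1 and Lemma 3.1 with $\alpha=1$ give $f-\min f\le L_1\|\operatorname{grad}f\|^2/(2\delta)$. So $f$ itself is PL, and gradient descent needs $O(\kappa^2\log(\kappa L_0/\varepsilon))$ steps, whatever the value of $L_2$.

## 4. Lower complexity bounds

**Theorem 4.1 (Lower bound).** *There are absolute constants $c,C$ such that the lower bound in (1.3) holds whenever $\kappa\ge C$ and $\varepsilon\le L_0/C$. It holds already for Euclidean $\mathcal M_x,\mathcal M_y$. The bound $cN^{1-C/\kappa}$ remains valid if each query returns all derivatives of $f$.*

Letting $N\to\infty$ shows that Remark 3.3 has no min-max analogue.

**Corollary 4.2.** *Fix $L_0,L_1,\delta$ with $\kappa\ge C$, and leave $L_2$ unrestricted. No deterministic algorithm, using derivatives of any order, guarantees gradient norm $L_0/C$ within a number of queries independent of the dimension.*

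### 4.1. Building blocks

The first block is a chain. Its $i$-th link pulls on a variable $a_i$, and the next link opens when a second variable $w_i$ is large.

**Lemma 4.3 (Multiscale chain).** *Fix $\tau_*\ge1$. For $\nu\ge2$ and an integer $n\ge2$, there are $\Lambda\asymp(2+\frac1{4\nu})^n$, an integer $T\ge3$ with $c\Lambda^{1-2/\nu}\le T\le\Lambda^2/8$, and a smooth function $Z(t,a,w)$ on $\mathbb R\times\mathbb R^T\times\mathbb R^{T-1}$ with the following properties. Here $v=a_T$, and the constants depend only on $\tau_*$.*

- *(a) $Z=tU(a,w)$ for $|t|\le\tau_*$. Moreover, $0\le Z_t\le C\Lambda$, $tZ_{tt}\le0$, $Z_t=0$ for $|t|\ge2\Lambda$, and $Z_t$ is nondecreasing in each $a_i$ and $w_i$.*
- *(b) $\|\nabla Z\|+|t|\|\nabla Z_t\|\le C\Lambda$, $\ \|\nabla Z_v\|\le C$, $\ \|\nabla^2Z\|\le C\nu$, and $\|\nabla^3Z\|\le C$.*
- *(c) $\|\nabla U\|\ge1$ if $\|a_-\|\le\Lambda$, $v\le9\Lambda$, and $|a_i-w_i|\le1$ for all $i<T$.*
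- *(d) If $w_i,a_{i+1},w_{i+1},\dots,a_T$ all vanish at a point, then $Z$ is independent of them near that point.*

The second block deforms a quadratic form so that it becomes large on the subspace of the minimizing player, except near one hidden point.

**Lemma 4.4 (Hidden deformation).** *Let $e_1,\dots,e_J\in\mathbb R^d$ be orthonormal, $J\ge2$, and let $\zeta=(\zeta_x,\zeta_y)\in\mathbb R^{2d}$. There are a quadratic form $Q=M\|\zeta_x\|^2-\|\zeta_x+\zeta_y\|^2$ and smooth functions $\Pi_\lambda(\zeta)$, $\lambda\in[0,1]$, and $\beta(\zeta)\ge0$ with the following properties. The constants $M\ge2$ and $C$ are absolute.*

- *(a) $\Pi_0=Q$. The functions $\Pi_\lambda-Q$ and $\beta$ vanish for $\|\zeta\|\ge C$, and their derivatives in $(\lambda,\zeta)$ of orders $0$ to $3$ are bounded by $C$.*
- *(b) $|\Pi_\lambda|^{1/2}+|\partial_\lambda\Pi_\lambda|\le C\|\nabla_\zeta\Pi_\lambda\|$.*
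- *(c) If $\zeta_y=0$, then $\Pi_\lambda\ge-4$ and $\Pi_1+6\beta\ge2$.*
- *(d) Near a point with $\zeta_x,\zeta_y\perp e_j,\dots,e_J$, we have $\beta=0$, and $\Pi_\lambda$ is given by a formula involving only $e_1,\dots,e_j$.*

The third block ties $a_i$ to $w_i$ through a bilinear term $\langle u,As\rangle$. Fix an integer $m\ge0$. If $m=0$, put $s=(s_1,\dots,s_{T-1},v)$, $a_i=w_i=s_i$, and $A=0$, with no variable $u$.

If $m\ge1$, let $s$ consist of $v$ and $T-1$ strings $s_i=(s_{i,0},\dots,s_{i,m})$, with $a_i=s_{i,0}$ and $w_i=s_{i,m}$. Put $\tilde s_{i,l}=\sqrt m\,s_{i,l}$ for $0<l<m$ and $\tilde s_{i,l}=s_{i,l}$ at the two ends. Define
$$(As)_{i,l}=2\sqrt{m\Lambda}\,(\tilde s_{i,l}-\tilde s_{i,l-1}),\qquad1\le l\le m.$$
Then $A$ has full row rank and $\|A\|\le4m\sqrt\Lambda$. On each string its kernel is spanned by $\mathbf n=(1,m^{-1/2},\dots,m^{-1/2},1)$, and $\|\mathbf n\|^2\le3$. By the Cauchy–Schwarz inequality,
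$$\|s_i-a_i\mathbf n\|^2\le2\max_l|\tilde s_{i,l}-a_i|^2\le\|(As)_i\|^2/\Lambda.$$

In both cases, the nonzero singular values of $A$ are at least $\sqrt\Lambda$, and the orthogonal projector $P$ onto $\ker A$ has nonnegative entries. The term $\langle u,As\rangle$ couples only neighbours in the list
$$a_1,\ u_{1,1},\ s_{1,1},\ \dots,\ u_{1,m},\ w_1,\ a_2,\ \dots,\ v,\tag{4.1}$$
which has $J=(2m+1)(T-1)+1$ entries. We apply Lemma 4.4 with this $J$.

### 4.2. The hard instance

We choose small absolute constants $\eta_0,\eta_1,\eta_2,\eta_3$ in this order. A constant multiplying $\eta_i$ below depends only on earlier choices. Put $K=e^{2/\eta_0}$ and $\tau_*=e^{4/\eta_2}$. With $\omega(z)=6+\int_z^2\theta$, define
$$R=\Big(\Lambda^2+\eta_3^2\Big(t^2+\sum_{i\le T}\phi(-a_i)\Big)\Big)^{1/2},\qquad \tilde h=8R-v,\qquad h=R\,\omega(v/R).$$
We have $h\le\tilde h$, with equality for $v\ge2R$. Also, $2R\le h\le7R$ for $v\le6R$, and $\partial h/\partial R\ge6$.

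Write $\tau=-t$, and read the logarithm of a nonpositive number as $-\infty$. Define the switches
$$\chi=1-\theta\Big(\frac v{3\Lambda}\Big),\quad b=5-6\theta\Big(\frac{\eta_2}2\log\tau\Big),\quad\lambda_1=\theta(\eta_2\log\tau),\quad\lambda_0=1-\theta\Big(\eta_0\log\frac h\tau\Big),$$
where $\lambda_0$ is used only for $\tau>0$. Then $b=5$ wherever $\lambda_1<1$, and $b=-1$ for $\tau\ge\tau_*$. Moreover, $\lambda_0=1$ for $h\le\tau$, and $\lambda_0=0$ for $h\ge K\tau$.

Let $\mu$ be smooth and nonincreasing, constant on $(-\infty,-1]$, convex on $[0,1]$, and zero on $[1,\infty)$, with $\mu(\frac12)\ge6$. Set $\Omega=Q(\zeta)$ for $t\ge0$ and
$$\Omega=\tau^2\big[\Pi_{\lambda_0\lambda_1}(\zeta/\tau)+\lambda_1\,\mu(\tilde h/\tau)\,\beta(\zeta/\tau)\big]\quad\text{for }t<0.$$
This function is smooth, since it equals $Q$ for $t\ge-1$. With $x=(t,\zeta_x,u)$ and $y=(\zeta_y,s)$, the hard instance is
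$$f=F+\langle u,As\rangle,\qquad F=bt^2+\eta_1th-\eta_3\chi Z+\Omega.\tag{4.2}$$

The term $bt^2$ keeps small values of $\mathcal H$ in a valley around $t=0$. Inside the valley, $\mathcal H$ decreases along the chain until $v$ is found. The term $\Omega$ enforces the global saddle inequality.

**Proposition 4.5.** *If $\Lambda\ge C\nu^2$, then $f$ satisfies Assumptions 1–3 with $p_0=0$, $L_0=\Lambda$, $L_1=C(\nu+m\sqrt\Lambda)$, $L_2=C$, and $\delta=c$. Moreover, $\|\nabla f\|\ge c\Lambda$ whenever $v=0$.*

*Proof.* **Step 1: smoothness.** Differentiating $R^2$ gives
$$\|\nabla R\|\le C\eta_3,\qquad\|\nabla^2R\|+\|\nabla^3R\|\le C\eta_3^2/R,\qquad R\ge\eta_3|t|.\tag{4.3}$$
Consequently,
$$\|\nabla h\|\le C,\qquad\|\nabla^2h\|+\|\nabla^3h\|\le C/R,\qquad|t|\|\nabla h_t\|\le C.\tag{4.4}$$
Also, $|t|\|\nabla h_v\|\le C$ unless $R\le v\le2R$.

Viewed as a function of $(t,\zeta,h,\tilde h)$, the difference $\Omega-Q$ is supported in $\tau\ge1$ and has $j$-th derivatives of size $O(\tau^{2-j})$. Lemma 4.3(a) gives $|Z|\le C\Lambda\min\{|t|,\Lambda\}$, so $\chi Z$ also obeys the bounds in Lemma 4.3(b). It follows that
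$$\|\nabla^2F\|\le C\nu\le\sqrt\Lambda,\qquad\|\nabla^3F\|\le C.$$
This gives $L_1$ and $L_2$. At the origin, only $F_t$ is nonzero, and $|F_t|\le\Lambda$.

**Step 2: eliminating the bilinear term.** Let $\gamma=\|\nabla^2f\,\nabla f\|$. Extend $P$ by the identity on $(t,\zeta)$ and put $\bar g=P\nabla F$. The $u$-component of $\nabla^2f\,\nabla f$ is $A\nabla_sf$, and $P\nabla_sf=P\nabla_sF$. Thus $\|\nabla_sf-P\nabla_sF\|\le\gamma/\sqrt\Lambda$. The other components then give
$$\|\nabla^2F\,\bar g+A^\top As\|\le2\gamma,\tag{4.5}$$
where $A^\top As$ has no component along $t,\zeta,v$. Hence $\|As\|\le\|\bar g\|+2\gamma$, and
$$\|\bar g\|\le\|\nabla f\|\le2\|\bar g\|+3\gamma.$$
For Assumption 3, it suffices to prove $\|\bar g\|\le C\gamma$. We do so in four cases.

**Step 3: the valley.** In Cases 1 and 2 below, $\Omega=Q$ near the point. As $Q$ is nondegenerate, (4.5) gives $\|\nabla_\zeta F\|\le C\gamma$. We write $\psi=F_t$.

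*Case 1: $v\le6R$ and $|t|\le\tau_*$.* Here $\eta_1R\le\psi\le8\eta_1R$. Since $F$ is independent of $s$ at $t=0$, Step 1 gives $\|\nabla_s^2F\|\le C$ and $\|\nabla_sF\|\le C\nu$. Let
$$G=\eta_1\nabla_sh-\eta_3\nabla_s(\chi U),$$
so that $\nabla_s\psi=G+O(1/R)$. Dividing the $s$-component of (4.5) by $\psi$ yields
$$\|G+A^\top As/\psi\|\le\Delta:=C(\gamma+\nu)/\psi.$$
In particular, $\|PG\|\le\Delta$. On each string, $G$ is nonpositive and supported on the two ends. Therefore $\|G\|\le\sqrt3\Delta$ and $\|A^\top As\|\le3\Delta\psi$. We claim that $\Delta\ge c$.

- Suppose $\|a_-\|\ge\Lambda$. Then $\sum_{a_i\le-2}a_i^2\ge\|a_-\|^2-4T\ge\|a_-\|^2/2$ and $R\le3\|a_-\|$, so $\|\nabla_sR\|\ge c$. On each coordinate with $a_i<0$, the entry of $G$ is at most $6\eta_1\partial_{a_i}R\le0$. Hence $\|G\|\ge c$.
- Suppose $\|a_-\|<\Lambda$ and $v\ge3\Lambda$. Then $R\le3\Lambda/2$ and $v\ge2R$. The $v$-entry of $G$ is at most $-\eta_1+C\eta_3\le-\eta_1/2$.
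- Suppose $\|a_-\|<\Lambda$ and $v<3\Lambda$. Then $\chi=1$ and $\operatorname{dist}(s,\ker A)\le3\Delta\psi/\Lambda\le C\Delta$. Either $\Delta\ge c$, or $|a_i-w_i|\le1$ for all $i$. In the latter case Lemma 4.3(c) gives $\|G\|\ge\eta_3$, because both terms of $G$ are entrywise nonpositive.

This proves the claim. Since $\psi\ge\eta_1\Lambda$ is much larger than $\nu$, we obtain $\psi\le C\gamma$ and then $\|\bar g\|\le C\gamma$.

*Case 2: $v\le6R$, $|t|>\tau_*$, and $h>K\tau$.* Here $b=5$ if $t>0$ and $b=-1$ if $t<0$. Using $th_t\ge0$, (4.4), and Lemma 4.3(a), we find
$$\psi\ge2|t|+\eta_1R,\qquad\operatorname{sign}(t)\psi_t\ge2-C\eta_1\ge1,$$
$$\nabla_s\psi=-\eta_3\chi\nabla_sZ_t+O(\eta_1),\qquad\nabla_sF=-\eta_3\chi\nabla_sZ+O(\eta_1|t|).$$
The vectors $\nabla_sZ_t$ and $t\nabla_sZ$ and the matrix $P$ are entrywise nonnegative. By Lemma 4.3(b),
$$\operatorname{sign}(t)\langle\nabla_s\psi,P\nabla_sF\rangle\ge-C\eta_1^2|t|-C\eta_3\Lambda\ge-\psi/2.$$
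The $t$-component of (4.5) now gives $\psi/2\le2\gamma$. Since $\|\nabla_sF\|\le C\psi$, we obtain $\|\bar g\|\le C\gamma$.

**Step 4: the nearly homogeneous regions.** We use the following criterion at a given point. Suppose that a function $F^\sharp(t,\zeta,v)$ and a vector $E$ in the $(t,\zeta,v)$-directions satisfy
$$\nabla^2F^\sharp E=\nabla F^\sharp,\qquad\|\nabla F^\sharp\|\ge c_0\|E\|,\tag{4.6}$$
$$\|\nabla(F-F^\sharp)\|+\|\nabla^2(F-F^\sharp)E\|\le\tfrac14c_0\|E\|.\tag{4.7}$$
Taking the inner product of (4.5) with $E$ gives
$$2\gamma\|E\|\ge\langle\bar g,\nabla^2F\,E\rangle\ge\tfrac12\|\nabla F^\sharp\|^2.$$
It follows that $\frac34c_0\|E\|\le\|\bar g\|\le5\gamma/c_0$. Below, $F^\sharp$ is homogeneous of degree two and $E$ is its Euler field, which gives the identity in (4.6).

*Case 3: $v\le6R$ and $h\le K\tau$.* Then $\tau\ge2\Lambda/K>\tau_*$, so $b=-1$ and $\lambda_1=1$. Freeze $\lambda_0$ and $R$ at their current values and put
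$$F^\sharp=\tau^2\big[\Pi_{\lambda_0}(\zeta/\tau)+\mu(\tilde h/\tau)\beta(\zeta/\tau)-1\big].$$
Take $E=(t,\zeta,-\tilde h)$ if $\tilde h<\tau$. Otherwise $\mu$ vanishes with all its derivatives, and we take $E=(t,\zeta,0)$. Note that $\tilde h>0$ and
$$\|\nabla_\zeta F^\sharp\|\ge c\|\zeta\|-C|t|.\tag{4.8}$$

Suppose $\|\nabla F^\sharp\|\le\Delta\tau$ with $\Delta$ small. Convexity gives $\mu\le|\mu'|$ on $[0,\infty)$, so the $v$-derivative shows that $\mu\beta\le\Delta$. Then $\|\mu\nabla\beta\|\le C\sqrt\Delta$, and hence $\|\nabla\Pi_{\lambda_0}\|\le C\sqrt\Delta$. By Lemma 4.4(b), $|F^\sharp|\ge\tau^2/2$. However, (4.8) gives $\|E\|\le C\tau$, so
$$2|F^\sharp|=|\langle\nabla F^\sharp,E\rangle|\le C\Delta\tau^2,$$
a contradiction. Thus $\|\nabla F^\sharp\|\ge c\tau$. Together with (4.8), this proves (4.6) with $c_0$ independent of all the $\eta_i$.

The left side of (4.7) has four contributions.

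- The switch $\lambda_0$ varies only where $\tau\le h\asymp R$. Its first two derivatives are $O(\eta_0/\tau)$ and $O(\eta_0/\tau^2)$. Freezing it contributes at most $C\eta_0\|E\|$.
- The term $\eta_1th$ contributes at most $CK\eta_1\tau$, by (4.4) and the bound on $\nabla h_v$ that follows it. When $R\le v\le2R$, we use $|\tilde h|\le7R$ and $\|\nabla h_v\|\le C/R$.
- Freezing $R$ contributes at most $C\eta_3\|E\|$, by (4.3).
- The term $\eta_3\chi Z$ contributes at most $C\eta_3(\Lambda+\tau)\le CK\eta_3\tau$, by Lemma 4.3(b).

So (4.7) holds for suitable $\eta_0,\eta_1,\eta_3$.

*Case 4: $v>6R$.* Here $\chi=0$ and $h=\tilde h$. Let $F^\sharp$ be $F$ with $b,\lambda_1,R$ frozen. It is homogeneous in $(t,\zeta,\tilde h)$, and we take $E=(t,\zeta,-\tilde h)$. For $t\ge0$ we have $|F^\sharp_v|=\eta_1t$. For $t<0$,
$$F^\sharp_v=\tau\big(\eta_1-\lambda_1\mu'\beta-\lambda_1\lambda_0'\,\partial_\lambda\Pi\big),$$
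where $\lambda_0'$ is the derivative in $h/\tau$. The second term in the bracket is nonnegative. Wherever $\lambda_0'\ne0$ we have $\mu=0$, so Lemma 4.4(b) gives $\tau|\partial_\lambda\Pi|\le C\|\nabla_\zeta F^\sharp\|$. Hence $\eta_1|t|\le C\|\nabla F^\sharp\|$.

Inequality (4.8) holds here as well, and $|F^\sharp_t|\ge\eta_1|\tilde h|-C|t|$. This proves (4.6) with $c_0=c\eta_1^2$. By (4.3) and the definitions of $b$ and $\lambda_1$, freezing changes the gradient by at most $C(\eta_2+\eta_3)|t|$ and the Hessian by at most $C(\eta_2+\eta_3)$. So (4.7) holds for suitable $\eta_2,\eta_3$.

Assumption 3 is now proved. In Cases 1–3 we have also shown $\|\bar g\|\ge c\Lambda$, and these cases cover $v=0$.

**Step 5: global saddle points.** A stationary point must lie in Case 4 and have $E=0$. Thus $t=0$, $\zeta=0$, and $v=8R$. Since $\nabla_sF=0$ at $t=0$, it also has $u=0$ and $As=0$. The point with $v=8\Lambda$ and all other coordinates zero is stationary.

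Let $(0,y^*)$ be any stationary point. For every $y$,
$$f(0,y)=-\|\zeta_y\|^2\le0=f(0,y^*).$$
At a point $(x,y^*)$ we have $\chi=0$, $\zeta_y=0$, and $As=0$. Since $R$ increases by at most $\eta_3|t|$ from its value at $t=0$, we also have $0\le h\le\tilde h\le8\eta_3|t|$. For $t\ge0$, every term of (4.2) is nonnegative. For $t<0$, we have $\lambda_0=1$ and $\mu\ge6$, so
$$f(x,y^*)/\tau^2\ge b-1+\Pi_{\lambda_1}+6\lambda_1\beta.$$
If $\lambda_1<1$, then $b=5$. If $\lambda_1=1$, then $b\ge-1$. In both cases Lemma 4.4(c) makes the right side nonnegative. This proves Assumption 1. ∎

### 4.3. Proof of Theorem 4.1

**The resisting oracle.** We realize the coordinates of $s$ as inner products with orthonormal vectors in a large Euclidean space, and we do the same separately for $u$. This preserves the splitting into $x$ and $y$ and all the conclusions of Proposition 4.5. We also take $d$ large.

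Fix a deterministic algorithm. After seeing its $j$-th query, we choose $e_j$ and the vector for the $j$-th entry of (4.1). We take each orthogonal to the earlier choices in its space, and to the corresponding components of all points and directions queried so far.

At the $j$-th query, with $j<J$, the entries of (4.1) from position $j$ onward vanish, and $\zeta_x,\zeta_y\perp e_j,\dots,e_J$. The functions $R,h,\chi$ are locally independent of those entries. By Lemmas 4.3(d) and 4.4(d), the first $j$ choices determine $F$ near the query. They also determine the value, gradient, and queried Hessian-vector product of $\langle u,As\rangle$, which couples only neighbours. If $m=0$, they determine all derivatives of $f$.

The answers are therefore consistent with all later choices. Treating the output as one more query, an algorithm with fewer than $J$ queries outputs a point with $v=0$. Its gradient norm is at least $cL_0$.

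**The first two terms.** Suppose $N$ exceeds a large constant. Choose $\nu=\min\{c\kappa,\log N\}$, choose $n$ so that $\Lambda\asymp N$ and $\Lambda\le cN$, and put $m=\lfloor c\kappa/\sqrt N\rfloor$. The two dimensionless parameters of the instance are then at most $\kappa$ and $N$. Rescaling its argument and its value leaves them unchanged and matches the prescribed $\delta$ and $L_0$. Moreover,
$$J\ge c\,(1+\kappa/\sqrt N)\,N^{1-C/\kappa}.$$
If $\kappa\ge\log N$, this is at least $c(N+\kappa\sqrt N)$. If $4C\le\kappa<\log N$, then $N^{1-C/\kappa}\ge N^{3/4}\ge c\kappa\sqrt N$. Taking $m=0$ gives the claim for derivatives of all orders. For bounded $N$, that claim is trivial, and the first two terms of (1.3) are dominated by the third.

**The last term.** We include the classical argument. Let $r=(\kappa-1)/(\kappa+1)$, $r'=\sqrt{1-r^2}$, and
$$f=r'x_1(y_1-1)+\sum_{i=2}^{k+1}x_i(y_i-ry_{i-1}).$$
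If $B$ is the coupling matrix, Gershgorin's theorem places the spectrum of $B^\top B$ in $[(1-r)^2,(1+r)^2]$. So Assumptions 1–3 hold with $L_0=r'$ and parameter $\kappa$.

The same resisting oracle, with the order $x_1,y_1,x_2,\dots$, keeps $y_{k+1}=0$ for $2k$ queries. For $z=\nabla_xf$ we then have
$$r^kz_1/r'+\sum_{i\ge2}r^{k+1-i}z_i=-r^k.$$
The coefficient vector has norm $1/r'$, so $\|z\|\ge L_0r^k$. This exceeds $\varepsilon$ for $k\le c\kappa\log(L_0/\varepsilon)$. The largest of the three lower bounds is at least a third of their sum, which completes the proof. ∎

## 5. Concluding remarks

We have determined the deterministic oracle complexity of min-max optimization with a PL Hamiltonian for $\kappa\ge\max\{C,\log N\}$. The factor $\kappa^2$ in (1.2) can be improved on every complete manifold. The term $L_0L_2/\delta$ cannot be improved, even with derivatives of all orders.

For smaller $\kappa\ge C$, our bounds differ by a factor of at most $CN^{C/\kappa}$, and we do not determine the exact exponent. We have not treated randomized algorithms. The hard instances have singular Hessians, so they do not constrain smaller classes such as strongly-convex-strongly-concave problems.

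## Appendix A. Essential lemmas

### A.1. Proof of Lemma 4.3

**Scales.** Put $D_0=10^4\tau_*$ and, for $1\le k\le n$,
$$\ell_k=\frac{\nu^{-1}+2^{-k/4}+2^{-(n-k)/4}}{200}\,D_{k-1},\qquad D_k=2D_{k-1}+50\ell_k.$$
Let $\Lambda=\ell_n$. Then $\Lambda\asymp D_n\asymp(2+\frac1{4\nu})^n$, and
$$\tfrac32\le\ell_{k+1}/\ell_k\le4,\qquad\ell_k\ge25\tau_*2^{3k/4},\qquad D_k/\ell_k\le C\min\{\nu,2^{k/4}\}.\tag{A.1}$$
Set $k_0=\lceil n/\nu\rceil$. Call a level *marked* if it belongs to the sequence that starts at $k_0$ and follows $k\mapsto\min\{n,\lceil5k/4\rceil\}$. There are at most $C\nu$ marked levels.

A *block* of level $k_0$ is a single index. A block of level $k>k_0$ is a set of consecutive indices $B=B'\cup B''\cup\{i\}$, in this order, where $B',B''$ have level $k-1$. The top block, of level $n$, is $\{1,\dots,T\}$. Thus $T=2^{n-k_0+1}-1$, which gives the stated bounds on $T$.

**Gates.** Let $V,V'$ be nonnegative functions with $V\le\Delta$, and let $w$ be a new variable. With $\theta=\theta(w/\ell_k)$, define
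$$V\triangleright V'=(1-\theta)V+\theta(\Delta+V')+\ell_k\int_0^{w/\ell_k}\sin2\vartheta.$$
The integral lies in $[0,1]$. The $w$-derivative of the gate is
$$\sin2\vartheta\,\big[1+\vartheta'(\Delta+V'-V)/\ell_k\big]\ge0.$$
So gates preserve monotonicity in all variables. If $V,V'$ depend on disjoint variables and $\Delta+V'\le D_k$, then
$$\|\nabla(V\triangleright V')\|^2=(1-\theta)^2\|\nabla V\|^2+\theta^2\|\nabla V'\|^2+2\theta(1-\theta)\Xi,\qquad2\le\Xi\le C\nu^2.\tag{A.2}$$
The right side is a convex combination of $\|\nabla V\|^2$, $\|\nabla V'\|^2$, and $\Xi$. This prevents the slope from decaying or accumulating over the levels.

**The function $U$.** Fix a smooth nondecreasing $\varphi_+:\mathbb R\to[0,11]$ whose derivative has compact support and equals $1$ on $[-1,9]$. Fix a smooth nonincreasing $\varphi_-:\mathbb R\to[0,17]$ whose derivative is supported in $[\frac14,17]$ and equals $-1$ on $[\frac12,16]$.

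Let $B$ have marked level $k>k_0$, and let $k'$ be the preceding marked level. Put $r=2^{k'/8}$ and define the *penalties*
$$S_B=r^2\sum_{i\in B}\phi(-a_i/r),\qquad P_{B,j}=\ell_j\,\varphi_-(S_B/\ell_j^2),\quad k'\le j<k.$$
Other blocks have no penalties. Since $|B|\le2^k$ and $k\le5k'/4+1$, (A.1) gives $4r^2|B|\le\ell_{k'}^2/2$. Hence
$$\|(a_B)_-\|^2\ge S_B\ge\sum_{i\in B,\ a_i\le-2r}a_i^2\ge\|(a_B)_-\|^2-\ell_{k'}^2/2.\tag{A.3}$$

At level $k_0$, set $U_{\{i\}}=\ell_{k_0}\varphi_+(a_i/\ell_{k_0})$. At level $k>k_0$, set
$$U_B=\big((U_{B'}\triangleright U_{B''})\triangleright\ell_k\varphi_+(a_i/\ell_k)\big)+\sum_jP_{B,j}.\tag{A.4}$$
The two gates use the variables $w_{\max B'}$ and $w_{\max B''}$, with $\Delta=D_{k-1}$ and $\Delta=2D_{k-1}+\ell_k$, respectively. The penalties sum to at most $34\ell_k$. By induction, $0\le U_B\le D_k$ and $U_B$ is nondecreasing in each variable. Let $U$ be the function of the top block.

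**Proof of (c).** Let $B$ have level $k$, and let $k^\flat$ be the largest marked level not exceeding $k$. We show by induction that $\|\nabla U_B\|\ge1$ whenever
$$a_{\max B}\le9\ell_k\quad\text{and}\quad\|(a_B)_-\|\le\ell_{k^\flat}.$$
The term containing $\varphi_+$ has slope $1$ under these conditions, which settles level $k_0$.

Suppose that $k>k_0$ is marked and $\|(a_B)_-\|\ge\ell_{k'}$. Then $\ell_j\le\|(a_B)_-\|\le4\ell_j$ for some $k'\le j<k$. By (A.3), $S_B/\ell_j^2\in[\frac12,16]$ and $\|\nabla S_B\|\ge\ell_j$. Thus $\|\nabla P_{B,j}\|\ge1$. This suffices because all gradients in (A.4) are entrywise nonnegative.

Otherwise, $\|(a_B)_-\|\le\ell_{(k-1)^\flat}$. If a sub-block has positive weight in (A.4), its last index $i'$ satisfies $w_{i'}<2\ell_k$. Then $a_{i'}\le8\ell_{k-1}+1\le9\ell_{k-1}$, so the induction hypothesis applies to it. Using (A.2) twice completes the induction.

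**The function $Z$.** Let $q_B$ be $U_B$ with its penalties and sub-block functions set to zero. Expanding (A.4) gives
$$U=\sum_B\pi_B\Big(q_B+\sum_jP_{B,j}\Big).$$
Here $\pi_B$ has one factor for each strict ancestor of $B$. The factor is $(1-\theta_1)(1-\theta_2)$ or $\theta_1(1-\theta_2)$, where $\theta_1,\theta_2$ are the gate values of that ancestor. Define
$$U^k=\sum_{B\text{ of level }k}\pi_Bq_B+\sum_B\pi_BP_{B,k},\qquad\sigma_k(t)=\int_0^t\big(1-\theta(|z|/\ell_k)\big)dz,\qquad Z=\sum_{k=k_0}^n\sigma_kU^k.$$

**Proof of (a) and (d).** With $\sigma'_{k_0-1}=0$, summation by parts gives
$$Z_t=\sum_k(\sigma_k'-\sigma_{k-1}')\sum_{j\ge k}U^j.\tag{A.5}$$
The coefficients are nonnegative and sum to at most $1$. Each tail $\sum_{j\ge k}U^j$ arises from (A.4) by setting the blocks of level below $k$, and the penalties with index below $k$, to zero. It is therefore monotone and lies in $[0,D_n]$. Together with $U^k\ge0$ and the shape of $\sigma_k$, this proves (a).

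Gates and penalties are locally independent of any variable that vanishes. For $j>1$, the term containing $\varphi_+(a_j/\ell_k)$ carries the gate factor $\theta$ of $w_{j-1}$, which is zero near $w_{j-1}=0$. This proves (d).

**Proof of (b).** Write $Z=Z^{\rm g}+Z^{\rm p}$, where $Z^{\rm p}$ collects the penalties. Each variable occurs in exactly one $q_B$, and we assign it the level of $B$. For a unit direction $\xi$ in the variables $(a,w)$, let $\xi_l$ be the norm of its part at level $l$. Put $\bar\xi_k=\ell_k\sum_{l\ge k}\xi_l/\ell_l$. By (A.1) and Young's convolution inequality, $\sum_k\bar\xi_k^2\le9$.

At an ancestor of level $l$, the two factors sum to at most $1$, and their $j$-th derivatives along $\xi$ are $O((\xi_l/\ell_l)^j)$. Apply the Leibniz rule and sum over blocks from the lowest level upward. At most three factors are differentiated, so for $0\le j\le3$,
$$\sum_{B\text{ of level }k}|\partial_\xi^j\pi_B|\le C(\bar\xi_k/\ell_k)^j,\qquad\Big|\partial_\xi^j\sum_{B\text{ of level }k}\pi_Bq_B\Big|\le CD_k(\bar\xi_k/\ell_k)^j.\tag{A.6}$$
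Since $|\sigma_k^{(j)}|\le C\ell_k^{1-j}$, level $k$ of $Z^{\rm g}$ has $j$-th derivatives of size $O(D_k\ell_k^{1-j})$. Its $t$-derivative vanishes for $|t|\ge2\ell_k$. Summing over $k$ gives
$$\|\nabla Z^{\rm g}\|+|t|\|\nabla Z^{\rm g}_t\|\le C\Lambda,\qquad\|\nabla^3Z^{\rm g}\|\le C\sum_k2^{-k/2}\le C.$$

The second derivatives of $Z^{\rm g}$ are of three kinds.

- At most two $\sigma_k''$ are nonzero at any $t$, so $|Z^{\rm g}_{tt}|\le C\nu$.
- By (A.2), every tail without penalties has gradient norm at most $C\nu$. Then (A.5), applied to $Z^{\rm g}$, gives $|\partial_\xi Z^{\rm g}_t|\le C\nu$.
- By (A.6), $|\partial_\xi^2Z^{\rm g}|\le C\sum_k(D_k/\ell_k)\bar\xi_k^2\le C\nu$.

For the penalties, we have $\|\nabla S_B\|^2\le CS_B$, $\|\nabla^2S_B\|\le C$, and $\|\nabla^3S_B\|\le C/r$. Hence the derivatives of $\sigma_jP_{B,j}$ of orders $0,1,2,3$ are bounded by
$$C\ell_j^2,\qquad C\ell_j,\qquad C,\qquad C/r.$$
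The last two vanish unless $|t|\asymp\ell_j$ or $S_B\asymp\ell_j^2$, which happens for $O(1)$ indices $j$. By (A.6), a marked level $k$ thus contributes $C\ell_k$ to $\|\nabla Z\|+|t|\|\nabla Z_t\|$, $C$ to $\|\nabla^2Z\|$, and $C2^{-k'/8}$ to $\|\nabla^3Z\|$. These contributions sum to at most $C\Lambda$, $C\nu$, and $C$.

Finally, $v$ occurs only in the terms of the top block. Their Hessians are bounded by $C$, since $D_n\asymp\ell_n$. Hence $\|\nabla Z_v\|\le C$. ∎

### A.2. Proof of Lemma 4.4

**A map with a hidden fixed point.** We first construct $W:\mathbb R^d\to\mathbb R^d$, vanishing for $\|q\|\ge2$ and with derivatives of orders $0$ to $3$ bounded by $C$, such that
$$\|q-W(q)\|\ge c\quad\text{whenever }\|q-e_J\|\ge\tfrac14.\tag{A.7}$$

Choose a smooth $\upsilon:\mathbb R\to[0,2]$ supported in $[0.9,1.1]$, with $\upsilon(1)=2$, such that $z-\upsilon(z)$ has exactly two nonzero roots $z_-<1<z_+$, both simple. Put $\upsilon_i=\upsilon$ for $i\ge2$. Let $\upsilon_1\ge0$ be smooth, supported in $[-0.1,1.1]$, equal to $2$ on $[0,1]$, and equal to $\upsilon$ on $[1,\infty)$. Define
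$$W^0(q)=\sum_{i=1}^J\upsilon_i(\langle q,e_i\rangle)\big[1-\theta\big(20\operatorname{dist}(q,\mathbb Re_i)\big)\big]e_i.$$
The terms have disjoint supports. The zeros of $q-W^0(q)$ are $z_+e_i$ for $i\ge1$ and $z_-e_i$ for $i\ge2$.

We cancel these zeros in pairs. For $i<J$, let $I_i$ be the segment from $z_+e_i$ to $z_-e_{i+1}$ in the plane $E_i=\operatorname{span}(e_i,e_{i+1})$. Fix a small absolute $r$ such that the closed $3r$-neighbourhoods of the segments are disjoint and contain no other zeros. On the neighbourhood of $I_i$, only the terms $i$ and $i+1$ of $W^0$ are present.

Within $E_i$, the two endpoints are nondegenerate zeros of indices $+1$ and $-1$. The field therefore has winding number zero on the boundary of the planar $r$-neighbourhood of $I_i$. So there is a smooth planar field $V_i$, compactly supported in that neighbourhood, such that $q-W^0-V_i$ has no zero there. Up to isometry, two choices of $V_i$ suffice, one for $i=1$ and one for $i\ge2$. Set
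$$W(q)=W^0(q)+\sum_{i<J}V_i(\operatorname{proj}_{E_i}q)\big[1-\theta\big(\operatorname{dist}(q,E_i)/r\big)\big].$$
Near $I_i$, the map $W$ takes values in $E_i$. A fixed point there would lie in $E_i$, so there is none. The only remaining fixed point is $z_+e_J$.

On the neighbourhood of each segment, and on the remaining part of each support, $\|q-W(q)\|$ is one of finitely many fixed continuous functions of at most three scalars. These are the active coordinates and the distance to their span. Elsewhere $W=0$ and $\|q\|\ge c$. Compactness gives (A.7), uniformly in $d$ and $J$. The derivative bounds are uniform because at most two terms are active at any point.

If $q\perp e_j,\dots,e_J$, every term involving some $e_i$ with $i>j$ vanishes near $q$.

**The deformation.** Let $q=\zeta_x+\zeta_y$, and define
$$z=\zeta_x-\lambda\big[1-\theta(\|\zeta_x\|/R_0)\big]W(q),\qquad\Pi_\lambda=M\|z\|^2-\|q\|^2,$$
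$$\beta=1-\theta\big(4\|\zeta-(e_J,0)\|\big).$$
Choose the constant $R_0\ge2$ so large that $\|\partial z/\partial\zeta_x-I\|\le\frac12$ for fixed $q$. Properties (a) and (d) follow from the construction.

The map $(\zeta_x,q)\mapsto(z,q)$ has a block triangular Jacobian with bounded inverse. Hence $\|\nabla_\zeta\Pi_\lambda\|\ge c(\|z\|+\|q\|)$, which gives (b).

For (c), let $\zeta_y=0$, so that $z=q-\lambda W(q)$. If $\|q\|\ge2$, then $\Pi_\lambda\ge4(M-1)\ge2$. If $\|q\|\le2$, then $\Pi_\lambda\ge-4$. In that case either $\beta=1$, or (A.7) gives $\Pi_1\ge Mc^2-4$. Taking $M\ge\max\{2,6/c^2\}$ completes the proof. ∎
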